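# Scale Invariant Monte Carlo with the Curvature Step: Convergence with Two Features, Cycles and Chaos with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madhavan and Makwana (2021) fit a linear value function by averaged Kaczmarz projections, with heavy-ball momentum and a step size computed from the curvature of the current batch. We ask which dynamical systems this algorithm can follow as its step multiplier decays. We show that its mean flow always contracts volume. With at most two features, the iterates therefore converge almost surely, though in general not to the intended solution. Up to approximation and smooth changes of coordinates and time, volume contraction is the only restriction, for every batch size of at least two. With three features we obtain Lorenz attractors, and linear systems on which the iterates almost surely approach a limit cycle from every starting point. The same threshold appears under Gaussian noise. There the intended solution is the only equilibrium, and it is always the limit with two features, but with three the iterates can fail to converge with probability one.

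## 1 INTRODUCTION

Monte Carlo evaluation with linear features leads to an overdetermined system $\phi_i^\top w=V_i$, $i\in[m]$, with $w\in\mathbb R^n$. Given weights $d_i$, Madhavan and Makwana (2021) seek the scale-invariant solution

$$w^*=\arg\min_w\sum_i d_i\,(\phi_i^\top w-V_i)^2/\|\phi_i\|^2 .$$

Their algorithm samples a batch of rows and moves against the batch gradient $g$. Its *curvature step* equals $\|g\|/\|Ag\|$, where $A$ is the batch Hessian. Their Theorem 1 asserts almost sure convergence to $w^*$ when this step is multiplied by $k^{-p}$.

The step and the gradient come from the same batch. The proof of that theorem averages the gradient alone, whereas the iterates follow the average of the product.

**Illustrative example.** Take the equations $w_1=0$, $w_2=0$ and $w_1+w_2=4$ with equal weights, so that $w^*=(1,1)$. Draw two rows independently. At $w^*$, the three batches that repeat a row give the updates $(1,0)$, $(0,1)$ and $(-1,-1)$, which cancel. The other three give $(1,1)$, $(0,-\sqrt2)$ and $(-\sqrt2,0)$, each with probability $2/9$. The mean update is $\frac29(1-\sqrt2)(1,1)\ne0$. By Proposition 2.1 below, the iterates almost surely do not converge to $w^*$.

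The asserted theorem therefore fails as stated. Bias of this kind is known for other step sizes, and one might expect the algorithm simply to solve a reweighted problem. The curvature step, however, also depends on $w$, and there need not be any function that the mean update descends. Our question is: *which dynamical systems can the curvature step produce from a linear least-squares problem?*

### 1.1 Additional Related Work

For noiseless quadratics, the step $\|g\|/\|Ag\|$ was introduced by Dai and Yang (2006).

The closest stochastic results are those of Orvieto et al. (2022) for Polyak steps and Vaswani et al. (2022) for line search. They show that a decaying multiplier does not remove the bias caused by correlation between step and gradient. Their counterexamples are quadratics on which the limit is displaced. Dereich et al. (2025) identify the mean flow of Adam and observe that it need not be gradient-like.

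Cycles are known when the step does not vanish, for example for Polyak steps (Orabona and D'Orazio, 2025) and RMSProp (Loh et al., 2026). Huffman and Cohen (2026) construct a potential on which continuous-time Adam has a periodic solution. In our setting the loss is a convex quadratic, the step is a positive scalar, and the step tends to zero. We know of no earlier limit cycle or universality theorem in this setting.

Several of our tools are borrowed. Smale (1976) and Andrade et al. (2021) proved universality theorems for competing species and matrix games. Benaïm and Hirsch (1999) used area contraction to prove convergence of fictitious play in $2\times2$ games. The decomposition of divergence-free fields into shears is familiar from Andersén (1990).

### 1.2 Our Contributions

1. The mean flow contracts volume, and the iterates converge almost surely if $n\le2$ (Theorem 1).
2. Every smooth field of constant negative divergence can be approximated on any ball, up to a constant change of speed, by the mean flow of a finite linear system (Theorem 2). Every uniformly volume-contracting smooth flow can be put in this form (Corollary 1). For $n\ge3$, the iterates can almost surely accumulate on a closed curve (Corollary 2).
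3. With full batches and Gaussian noise, $w^*$ is the only equilibrium. Convergence is guaranteed for all feature matrices if and only if $n\le2$ (Theorem 3).

#### 1.2.1 The Update Rule

A batch $B$ is a list of $\tau$ rows $(\phi_i,\widetilde V_i)$ with $\phi_i\neq0$. Put

$$TP_B(w)=\frac1\tau\sum_{i\in B}\frac{\phi_i^\top w-\widetilde V_i}{\|\phi_i\|^2}\phi_i,\qquad A_B=\frac1\tau\sum_{i\in B}\frac{\phi_i\phi_i^\top}{\|\phi_i\|^2}.$$

For $g=TP_B(w)$, Madhavan and Makwana use the step $\|g\|/\|TP_B(w-g)-TP_B(w)\|$. Its denominator is $\|A_Bg\|$. We write

$$\theta_A(g)=\frac{\|g\|}{\|Ag\|},\qquad \Theta_A(g)=\theta_A(g)\,g,\qquad F_B(w)=\Theta_{A_B}(TP_B(w)),$$

with $\Theta_A(0)=0$. For independent, identically distributed batches $B_k$, their algorithm is

$$w_{k+1}=w_k-k^{-p}F_{B_k}(w_k)+\beta(w_k-w_{k-1}).\tag{1}$$

All our statements about (1) hold for every $p\in(1/2,1]$, every $\beta\in[0,1)$ and every $w_0,w_1$.

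#### 1.2.2 The RL Context

Theorem 2 uses batches of $\tau$ rows drawn independently with probabilities $d_i$. Such batches arise from first-visit Monte Carlo on the following process with discount $\gamma$.

The states are pairs $(i,t)$ with $1\le t\le\tau$, and $(i,t)$ has feature vector $\phi_i$. An episode starts at $(i,1)$ with probability $d_i$. It moves from $(i,t)$ to $(j,t+1)$ with probability $d_j$ and reward $V_i-\gamma V_j$. It ends from $(i,\tau)$ with reward $V_i$. No state repeats, and the return from $(i,t)$ is exactly $V_i$.

## 2 NOTATION AND PRELIMINARIES

We assume that $\mathbb E A_B$ is positive definite, and consider two sampling models.

- **Finite model.** The law of $B$ has finite support. A special case is *row sampling*: $\tau$ independent rows, drawn with probabilities $d_i$, with exact values.
- **Gaussian model.** Each batch contains all $m$ rows, so $d_i=1/m$. The errors $\widetilde V_i-V_i$ are independent standard normals.

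The *mean field* is $h(w)=\mathbb E F_B(w)$, and the *mean flow* is $\dot w=-h(w)$. We write $\mathcal L$ for the set of accumulation points of $(w_k)$. Smooth means $C^\infty$.

The matrix $A_B$ is positive semidefinite with trace one, and $TP_B(w)$ lies in its range. We use three consequences.

**Fact 1.** $F_B$ is smooth where $TP_B\ne0$, and Lipschitz with a constant depending only on $A_B$. Indeed, on the range of $A_B$, the map $\Theta_{A_B}$ is homogeneous of degree one and smooth off the origin. If $A_B$ has rank one, then $F_B=TP_B$.

**Fact 2.** If $TP_B(z)=0$, then $\|F_B(w)\|\le\|w-z\|$. Indeed, $g=A_B(w-z)$ satisfies $\|g\|^2=\langle A_Bg,w-z\rangle$.

**Fact 3.** $\langle h(w),w\rangle>0$ for all large $w$. Indeed, $\theta_{A_B}\ge1$ and Fact 1 give $\langle h(w),w\rangle\ge w^\top(\mathbb EA_B)w-C\|w\|$.

**Proposition 2.1.** In either model the following hold.

(a) Let $K$ be a closed ball with centre $z$, possibly of radius zero. If $\langle h(w),w-z\rangle>0$ outside $K$, then $\operatorname{dist}(w_k,K)\to0$ almost surely. In particular, the iterates are almost surely bounded.

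(b) Almost surely, $\mathcal L$ is compact, connected, invariant and internally chain transitive for the mean flow. In particular, if $(w_k)$ converges, its limit is a zero of $h$.

(c) Suppose $h(z)=0$, $h$ is smooth near $z$, $Dh(z)$ has an eigenvalue with negative real part, and $F_B(z)$ has nonsingular covariance. Then $\mathbb P(w_k\to z)=0$.

*Proof.* Appendix A adapts the standard arguments to (1). ∎

## 3 MAIN RESULTS AND THEIR ANALYSIS

### 3.1 Volume Contraction and Convergence with Two Features

**Theorem 1.** In either model there is $c_0>0$ such that $\operatorname{div}h\ge c_0$ almost everywhere. In time $t\geq0$, the mean flow multiplies volumes by at most $e^{-c_0t}$. If $n\le2$, the iterates (1) converge almost surely to a zero of $h$.

The proof uses two propositions.

**Proposition 3.1.** Wherever $TP_B\ne0$, the divergence of $F_B$ is at least the smallest positive eigenvalue of $A_B$.

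*Proof.* Write $A=A_B$, $g=TP_B(w)$, $\theta=\theta_A(g)$ and $\mu_j=g^\top A^jg$. Then $\nabla\theta_A(g)=\theta\,(g/\mu_0-A^2g/\mu_2)$. Hence

$$\operatorname{div}F_B=\theta\operatorname{tr}A+\langle\nabla\theta_A(g),Ag\rangle=\theta\Big(1+\frac{\mu_1}{\mu_0}-\frac{\mu_3}{\mu_2}\Big).\tag{2}$$

Since $0\preceq A\preceq I$, we have $\mu_3\le\mu_2$ and $\theta\ge1$. So (2) is at least $\mu_1/\mu_0$. The claim follows because $g$ lies in the range of $A$. ∎

**Proposition 3.2.** In the finite model with $n=2$, the iterates converge almost surely on the event $\mathcal L\subset h^{-1}(0)$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Averaging Proposition 3.1 gives the divergence bound. Mollifications of $h$ satisfy the same bound, and their flows converge locally uniformly to the mean flow. Liouville's formula and Fatou's lemma give the volume bound for open sets, and hence for Borel sets.

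If $n=1$, then $h$ is affine and increasing, and Proposition 2.1(a) applies with $K$ a point.

For $n=2$ we use a theorem of Benaïm and Hirsch (see Benaïm, 1999, Theorem 6.15). *If a planar flow decreases area, then the limit set of a bounded asymptotic pseudotrajectory is a connected set of equilibria.* Appendix A shows that $\mathcal L$ is such a limit set. Proposition 3.2 now settles the finite model. In the Gaussian model, $h$ has only one zero by Proposition 3.7 below. ∎

### 3.2 Every Volume-Contracting Flow Occurs

**Theorem 2.** Fix $n,\tau\ge2$, $\ell\ge1$ and $\varepsilon_0>0$. Let $f$ be a smooth field on $\mathbb R^n$ with constant negative divergence, and let $K$ be a closed ball with centre $z$ and positive radius. There are a finite linear system, weights $d_i$ and a constant $\lambda>0$ such that, under row sampling with batch size $\tau$:

(a) $h$ is smooth near $K$, and $\|h/\lambda+f\|_{C^\ell(K)}<\varepsilon_0$;

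(b) $F_B(w)$ has nonsingular covariance for every $w$;

(c) if $f$ points strictly inward on $\partial K$, then $\langle h(w),w-z\rangle>0$ outside the interior of $K$, and so $\mathcal L\subset K$ almost surely.

We start from a system whose mean field is strongly monotone. We then add rare rows, each almost parallel to an existing row. Each added row contributes a multiple of a *shear*

$$x\mapsto v\,\psi_\delta(a^\top x-s),\qquad \psi_\delta(t)=(t^2+\delta^2)^{-1/2}.$$

Here $a\perp v$ are unit vectors, $s\in\mathbb R$ and $\delta>0$. We call $a$ the normal of the shear. The next three propositions are proved in Appendix C.

**Proposition 3.3 (cutoff).** Let $Y$ be a smooth divergence-free field, and let $\chi$ be smooth, radial and compactly supported. There is a smooth, compactly supported, divergence-free field $u$, linear in $Y$, such that $\langle u,x\rangle=\chi\langle Y,x\rangle$ everywhere and $u=Y$ on every open set where $\chi=1$.

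**Proposition 3.4 (density).** Every smooth, compactly supported, divergence-free field is a limit of linear combinations of shears in the norm

$$\|u\|_*=\max_{0\le j\le\ell}\ \sup_x\frac{\|D^ju(x)\|}{1+\|x\|}.$$

**Proposition 3.5 (base system).** There are $c,L>0$, depending only on $n$ and $\tau$, with the following property. For any unit vectors $a_1,\dots,a_N$, there is a system consisting of one *carrier* row with each feature vector $a_i$ and two rows with each feature vector $e_j$. All its weights are positive. Its residuals $r_i=-V_i$ at the origin and its mean field $h_0$ satisfy:

(i) the carriers have positive residuals, and the two rows along each $e_j$ have residuals of opposite signs;

(ii) if $\sum_ik_ir_i\phi_i=0$ with integers $|k_i|\le\tau^2$, then every $k_i=0$;

(iii) $h_0(0)=0$, $h_0$ is $L$-Lipschitz, and $\langle h_0(w),w\rangle\ge c\|w\|^2$ for all $w$.

The main calculation shows how a shear arises.

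**Proposition 3.6 (tilted row).** Fix unit vectors $a\perp v$, numbers $r,\nu>0$ and $s\in\mathbb R$. Put

$$\kappa=\tau-1,\qquad \sigma=\nu\varepsilon,\qquad b=-\kappa r+\kappa r\sigma^2/\tau-\tau s\varepsilon^3 .$$

Let $B$ consist of $\kappa$ copies of the row $(a,-r)$ and one copy of the *tilted row* $(a+\sigma v,\,-(1+\sigma^2)b)$. As $\varepsilon\downarrow0$,

$$\varepsilon F_B(\varepsilon^3x)\longrightarrow-(\kappa r\nu/\tau)^2\,v\,\psi_\delta(a^\top x-s),\qquad \delta=\kappa^2r\nu^3/\tau^3,$$

in $C^\ell$ on compact sets.

*Proof.* Write $\phi=a+\sigma v$, $t=a^\top x-s$ and

$$G=\tau\,TP_B(\varepsilon^3x)=\kappa(r+\varepsilon^3a^\top x)\,a+\Big(b+\frac{\varepsilon^3\phi^\top x}{1+\sigma^2}\Big)\phi .$$

Expanding gives

$$a^\top G=\frac{\kappa r\sigma^2}{\tau}+\tau\varepsilon^3t+O(\varepsilon^4),\qquad v^\top G=-\kappa r\sigma+O(\varepsilon^3),$$

$$P:=\frac{\phi^\top G}{1+\sigma^2}=-\frac{\kappa^2r\sigma^2}{\tau}+\tau\varepsilon^3t+O(\varepsilon^4).$$

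The terms of order $\varepsilon^2$ cancel in

$$\tau A_BG=\kappa(a^\top G)\,a+P\phi=\tau^2\varepsilon^3(ta-\delta v)+O(\varepsilon^4).$$

Thus $G/\varepsilon$ and $\tau A_BG/\varepsilon^3$ extend smoothly in $(\varepsilon,x)$ to $\varepsilon=0$. Their values there are $-\kappa r\nu v$ and $\tau^2(ta-\delta v)$, which never vanish. Now use $F_B=\|G\|G/\|\tau A_BG\|$. ∎

*Proof of Theorem 2.* For $R>0$, replacing each $V_i$ by $RV_i+\phi_i^\top z$ turns $h(w)$ into $R\,h((w-z)/R)$. We may therefore assume that $K$ is the unit ball. After rescaling $f$, we may also assume $\operatorname{div}f=-1$.

*Step 1: choosing the shears.* Let $\mathcal J$ be the set of matrices with $\|J\|\le L$ and $x^\top Jx\ge c\|x\|^2$ for all $x$. Choose a radial cutoff $0\le\chi\le1$ equal to one near $K$. In case (c), choose its support so close to $K$ that $\langle f,x\rangle<0$ on $\operatorname{supp}\chi\cap\{\|x\|\ge1\}$.

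The field $-(\operatorname{tr}J)f-Jx$ is divergence-free. Let $u_J$ be its cutoff from Proposition 3.3. Then

$$Jx+u_J(x)=-(\operatorname{tr}J)f(x)\quad\text{near }K.\tag{3}$$

In case (c), there is also $c_1>0$ such that, for $J\in\mathcal J$ and $\|x\|\ge1$,

$$\langle Jx+u_J,x\rangle=(1-\chi)\,x^\top Jx-\chi\,(\operatorname{tr}J)\langle f,x\rangle\ge c_1\|x\|^2.\tag{4}$$

Fix $\varepsilon_1>0$ with $2\varepsilon_1<nc\,\varepsilon_0$, and with $2\varepsilon_1<c_1$ in case (c). The map $J\mapsto u_J$ is linear. Applying Proposition 3.4 to a basis of matrices gives one finite family of shears whose span is within $\varepsilon_1$ of every $u_J$, $J\in\mathcal J$.

Take the base system for the normals of this family. By (ii), no base batch has $TP_B(0)=0$, so $h_0$ is smooth near $0$. By (iii), $J:=Dh_0(0)\in\mathcal J$. Fix a combination $S$ of the shears with $\|S-u_J\|_*\le\varepsilon_1$.

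*Step 2: adding tilted rows.* For each shear with a nonzero coefficient in $S$, add a tilted copy of its carrier with weight $\omega_i\varepsilon^4$. Multiply the base weights by $1-\varepsilon^4\sum_i\omega_i$.

If that carrier has base weight $d_i$, the batch in Proposition 3.6 has probability $\tau d_i^{\tau-1}\omega_i\varepsilon^4(1+o(1))$. Choose $s$ and $\nu$ to match the shift and width of the shear. Then choose $\omega_i>0$ and the sign of $v$ to match its coefficient.

Let $h_\varepsilon$ be the resulting mean field, and set $H_\varepsilon(x)=\varepsilon^{-3}h_\varepsilon(\varepsilon^3x)$. This is itself a mean field, obtained by multiplying all values by $\varepsilon^{-3}$. We claim that

$$H_\varepsilon(x)\to Jx+S(x)\quad\text{in }C^\ell\text{ on compact sets}.\tag{5}$$

The base batches contribute $(1-O(\varepsilon^4))\,\varepsilon^{-3}h_0(\varepsilon^3x)$, which tends to $Jx$. The batches of Proposition 3.6 contribute $S$ in the limit.

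Consider any remaining batch. Suppose it has $k_i$ copies of base row $i$ and $k_i'$ copies of its tilted version, with $k_i'=0$ if there is none. At $\varepsilon=0$,

$$\tau\,TP_B(0)=\sum_i(k_i-\kappa k_i')\,r_i\phi_i .$$

By (ii), this vanishes only if $k_i=\kappa k_i'$ for every $i$. That would force $\sum_ik_i'=1$, giving a batch already counted. Hence $TP_B(0)\ne0$ at $\varepsilon=0$, and so $A_BTP_B(0)\ne0$ there. It follows that $F_B(w)$ is jointly smooth in $(\varepsilon,w)$ near $(0,0)$. The batch has probability $O(\varepsilon^4)$, so it contributes $O(\varepsilon)$ to $H_\varepsilon$ in $C^\ell$ on compact sets. This proves (5).

For small $\varepsilon$, equations (3) and (5) give (a), with $h=H_\varepsilon$ and $\lambda=\operatorname{tr}J\ge nc$.

For (b), compare the two batches that repeat a single coordinate row along $e_j$. By (i), their updates differ by a nonzero multiple of $e_j$. The possible updates therefore lie in no affine hyperplane.

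*Step 3: control far from $K$.* Let a batch contain $j\ge1$ tilted rows, counted with multiplicity. The minors of its feature matrix are polynomials in $\varepsilon$ of degree at most $j$. Take a minor of largest order that is not identically zero. For small $\varepsilon$, its absolute value is at least a constant times $\varepsilon^j$. It is also at most the product of the positive singular values, all of which are bounded.

The smallest positive singular value is therefore at least a constant times $\varepsilon^j$. This remains true after normalizing the rows. Since the values are bounded, $TP_B$ has a zero of norm $O(\varepsilon^{-j})$. Fact 2 gives

$$\|F_B(w)\|\le\|w\|+C\varepsilon^{-j}.$$

The batch has probability $O(\varepsilon^{4j})$. All batches with tilted rows thus contribute at most $C(1+\varepsilon^4\|x\|)$ to $\|H_\varepsilon(x)\|$. By (iii), for small $\varepsilon$,

$$\langle H_\varepsilon(x),x\rangle\ge\tfrac c2\|x\|^2-C\|x\|\quad\text{for all }x,$$

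with $C$ independent of $\varepsilon$. This is positive for $\|x\|>2C/c$. On the fixed annulus $1\le\|x\|\le2C/c$, positivity follows from (4), (5) and $2\varepsilon_1<c_1$. Proposition 2.1(a) completes (c). ∎

Constant divergence is only a normalization.

**Corollary 1.** Let $f$ be smooth on $\mathbb R^n$, $n\geq2$, with $\sup\operatorname{div}f<0$. Some diffeomorphism of $\mathbb R^n$ maps the oriented orbits of $f$ to those of a field covered by Theorem 2.

*Proof.* Put $\varrho=-\operatorname{div}f$. The map

$$x\mapsto\Big(\int_0^{x_1}\varrho(s,x_2,\dots,x_n)\,ds,\ x_2,\dots,x_n\Big)$$

is a diffeomorphism with Jacobian determinant $\varrho$. It sends $f/\varrho$ to a field with divergence $\varrho^{-1}\operatorname{div}f=-1$. ∎

### 3.3 Convergence under Gaussian Noise

The systems of Theorem 2 are inconsistent and contain rare rows. Neither property is needed for non-convergence. In the Gaussian model,

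$$TP_B(w)=A(w-w^*)+\xi,\qquad \xi\sim N(0,\Sigma),\qquad \Sigma=\frac1{m^2}\sum_i\frac{\phi_i\phi_i^\top}{\|\phi_i\|^4},$$

where $A=A_B$ is fixed. The field $h$ is a Gaussian convolution, so it is smooth.

**Theorem 3.** In the Gaussian model, $w^*$ is the only zero of $h$.

(a) If $n\le2$, or if $A$ and $\Sigma$ commute, then $w_k\to w^*$ almost surely. The matrices commute when all feature vectors have the same norm.

(b) For every $n\ge3$ there is a feature matrix for which the iterates are almost surely bounded and not convergent. This holds for every $V$, including those that the features represent exactly.

**Proposition 3.7.** For $w\ne w^*$, we have $\langle h(w),\Sigma^{-1}A(w-w^*)\rangle>0$.

*Proof.* Put $y=A(w-w^*)$ and $t=\xi^\top\Sigma^{-1}y$. Shifting the Gaussian density and using that $\theta_A$ is even gives

$$\langle h(w),\Sigma^{-1}y\rangle=e^{-y^\top\Sigma^{-1}y/2}\,\mathbb E[\theta_A(\xi)\,t\sinh t]>0.\qquad∎$$

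**Proposition 3.8.** For every $n\ge3$ there is a feature matrix for which $Dh(w^*)$ has an eigenvalue with negative real part.

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Symmetry gives $h(w^*)=0$, and Proposition 3.7 excludes other zeros. Theorem 1 then covers $n\le2$.

If $A$ and $\Sigma$ commute, then $\Sigma^{-1}A$ is symmetric and positive definite. By Proposition 3.7, its quadratic form in $w-w^*$ is a strict Lyapunov function. Thus $\{w^*\}$ is the only nonempty compact invariant set, and Proposition 2.1(b) applies.

For (b), take the matrix from Proposition 3.8. The only possible limit is $w^*$. The covariance of $F_B(w^*)$ is $\mathbb E[\theta_A(\xi)^2\xi\xi^\top]\succ0$, so Proposition 2.1(c) excludes this limit. ∎

## 4 DISCUSSION ON STEP SIZE

Volume contraction depends on the particular form of the curvature step. For exact line search on the batch, $\theta=\mu_0/\mu_1$, and (2) becomes

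$$\theta\,(1+2\mu_1/\mu_0-2\mu_2/\mu_1).$$

This is negative for $A=\operatorname{diag}(0.99,0.01)$ and $g=(1,3)$. For the curvature step $\sqrt{\mu_0/\mu_2}$, the square root removes the factor two, and the trace then dominates the negative term.

Under row sampling, the convergence claim of Madhavan and Makwana does hold in two cases, for every $n$. If $\tau=1$, the curvature step equals one and $h(w)=(\mathbb EA_B)(w-w^*)$. If the system is consistent, then $\langle F_B(w),w-w^*\rangle\ge(w-w^*)^\top A_B(w-w^*)$. In both cases Proposition 2.1(a) applies with $K=\{w^*\}$.

## 5 EXAMPLES

**Corollary 2 (limit cycle).** For every $n\ge3$ and $\tau\ge2$, there are a finite linear system with row sampling and a simple closed curve $\mathcal C$ such that $\mathcal L=\mathcal C$ almost surely, from every starting point.

*Proof.* On $\mathbb C\times\mathbb R^{n-2}$, let $f$ be the field

$$\dot\zeta=(1+\mathrm i-|\zeta|^2)\zeta,\qquad \dot x=-\frac{n+14-4|\zeta|^2}{n-2}\,x .$$

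Its divergence is $-(n+12)$. Let $K$ be the ball of radius two about the origin. On $\partial K$, the inner product of $f$ with the position vector is at most $-(|\zeta|^2-1)^2-3$.

The chain recurrent set in $K$ consists of a hyperbolic saddle at the origin and the attracting hyperbolic cycle $\{|\zeta|=1,\ x=0\}$. Under a small $C^1$ perturbation, the chain recurrent set stays in small neighbourhoods of these two orbits. By hyperbolicity, it then consists of one saddle and one cycle $\mathcal C$.

Apply Theorem 2 with $\varepsilon_0$ small. By Proposition 2.1(b), $\mathcal L$ is either the saddle or all of $\mathcal C$. Proposition 2.1(c) excludes the saddle. ∎

**The Lorenz system.** The field

$$f(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big)$$

has divergence $-41/3$ and points inward on large spheres centred at $(0,0,38)$. Its three equilibria are hyperbolic and unstable. Theorem 2 and Proposition 2.1 give a system with three features whose mean flow is arbitrarily close to the Lorenz flow on such a ball, up to speed. Its iterates almost surely approach the ball and do not converge.

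The Lorenz equations have a geometric Lorenz attractor (Tucker, 2002), and such attractors persist under small smooth perturbations (see Araújo and Pacifico, 2010). This mean flow therefore has one as well.

## 6 CONCLUSIONS AND DISCUSSION

The mean flow of the curvature step contracts volume. This forces convergence with two features. With three or more it permits cycles and strange attractors, and both occur for every batch size of at least two. Neither the momentum $\beta$ nor the exponent $p$ affects this threshold.

Our constructions use widely separated parameters. In Theorem 2, the ball containing the prescribed dynamics is small compared with the residuals. In Theorem 3(b), the feature norms are very unequal. We do not claim that cycling is typical, and its frequency for random features remains open.

# Appendices

## A STOCHASTIC APPROXIMATION WITH MOMENTUM

We prove Proposition 2.1 using the usual change of variables for momentum (see Ghadimi et al., 2015). Set

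$$u_k=w_k-w_{k-1},\qquad y_k=w_k+\frac{\beta}{1-\beta}u_k,\qquad \alpha_k=\frac{k^{-p}}{1-\beta}.$$

Then

$$y_{k+1}=y_k-\alpha_kF_{B_k}(w_k),\qquad u_{k+1}=\beta u_k-(1-\beta)\alpha_kF_{B_k}(w_k).$$

Let $\mathbb E_k$ and $\mathbb P_k$ condition on the history before $B_k$, and put $M_{k+1}=F_{B_k}(w_k)-h(w_k)$.

### A.1 Stability

The function $\Gamma(y)=\operatorname{dist}(y,K)^2$ has a Lipschitz gradient. The continuous function $Q=\langle\nabla\Gamma,h\rangle$ is zero on $K$ and positive elsewhere.

Put $W_k=\Gamma(y_k)+\|u_k\|^2$. Since $h$ is Lipschitz and $\mathbb E_k\|F_{B_k}(w_k)\|^2\le C(1+W_k)$,

$$\mathbb E_k\Gamma(y_{k+1})\le\Gamma(y_k)-\alpha_kQ(y_k)+C\alpha_k\|u_k\|\sqrt{\Gamma(y_k)}+C\alpha_k^2(1+W_k).$$

By convexity, $\mathbb E_k\|u_{k+1}\|^2\le\beta\|u_k\|^2+C\alpha_k^2(1+W_k)$. Adding these bounds and using Young's inequality gives

$$\mathbb E_kW_{k+1}\le(1+C\alpha_k^2)W_k+C\alpha_k^2-\alpha_kQ(y_k)-\tfrac{1-\beta}{2}\|u_k\|^2 .$$

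By the Robbins–Siegmund lemma, almost surely $W_k$ converges and both $\sum\|u_k\|^2$ and $\sum\alpha_kQ(y_k)$ are finite. Thus $u_k\to0$ and $\Gamma(y_k)$ converges. Its limit is zero because $\sum\alpha_k=\infty$. Fact 3 supplies a suitable ball $K$ for every system. This proves (a).

### A.2 The limit set

By boundedness, $\sum\alpha_kM_{k+1}$ converges almost surely. Moreover,

$$y_{k+1}=y_k-\alpha_k\big(h(y_k)+M_{k+1}+o(1)\big).$$

For Lipschitz $h$, a bounded sequence with these properties interpolates to an asymptotic pseudotrajectory of the mean flow. Its limit set is internally chain transitive, and in particular connected and invariant (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). Since $y_k-w_k\to0$, this proves (b).

In both models, $\|F_{B_k}(w_k)\|=O(\sqrt{\log k})$ almost surely. Hence $\|u_k\|=O(\alpha_k\sqrt{\log k})$. For any compactly supported $C^2$ map $U$, Taylor's formula gives, almost surely,

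$$U(y_{k+1})=U(y_k)-\alpha_kDU(y_k)\big(h(y_k)+M_{k+1}\big)+O(\alpha_k^2\log k).\tag{6}$$

The remainders are summable, and $\sum\alpha_kDU(y_k)M_{k+1}$ converges almost surely.

### A.3 Unstable equilibria

The argument follows the approach of Pemantle (1990) and Brandière and Duflo (1996).

Split $w-z=x_u+x_{cs}$ along the unstable and centre-stable subspaces of $-Dh(z)$. Let $H$ be the restriction of $-Dh(z)$ to the unstable subspace. Give this subspace an inner product in which $\langle x,Hx\rangle>0$ for $x\ne0$.

By the centre-stable manifold theorem, there is a locally invariant $C^2$ graph $x_u=\varphi(x_{cs})$ with $\varphi(0)=0$ and $D\varphi(0)=0$. Put $U=x_u-\varphi(x_{cs})$ near $z$, and cut it off elsewhere. Near $z$, the $C^1$ map $-DU\,h$ vanishes where $U=0$, so it equals $(H+o(1))U$ as $w\to z$.

We can thus choose a small ball $\mathcal O$ about $z$ on which $\langle U,-DU\,h\rangle\ge0$, the derivative $DU$ is uniformly surjective, and the covariance of $F_B$ is uniformly positive definite.

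Let $v_j=U(y_j)/\|U(y_j)\|$, or a fixed unit vector if $U(y_j)=0$. When $w_j,y_j\in\mathcal O$, put $\zeta_{j+1}=-\langle v_j,DU(y_j)M_{j+1}\rangle$. Otherwise let $\zeta_{j+1}$ be an independent random sign, which we include in the history. These variables have conditional mean zero, conditional variance bounded below, and conditional fourth moment bounded above. Set

$$T_k=\sum_{j\ge k}\alpha_j\zeta_{j+1},\qquad s_k^2=\sum_{j\ge k}\alpha_j^2 .$$

Then $\mathbb E_kT_k=0$ and $\mathbb E_kT_k^2\ge c's_k^2$. Burkholder's inequality gives $\mathbb E_kT_k^4\le Cs_k^4$. By Hölder's inequality, $\mathbb E_kT_k^+=\frac12\mathbb E_k|T_k|\ge c''s_k$. The Paley–Zygmund inequality now gives a constant $c_2>0$ with

$$\mathbb P_k(T_k\ge c_2s_k)\ge c_2.$$

On the event $w_k\to z$, take the inner product of (6) with $v_j$. For large $j$,

$$\|U(y_{j+1})\|\ge\|U(y_j)\|+\alpha_j\zeta_{j+1}-O(\alpha_j^2\log j).$$

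Summing over $j\ge k$ gives $T_k\le O(s_k^2\log k)=o(s_k)$. So one of the events

$$\mathcal E_N=\{T_k<c_2s_k\text{ for all }k\ge N\}$$

occurs. But $\mathbb P_k(\mathcal E_N)\le1-c_2$ for all $k\ge N$. Lévy's zero-one law gives $\mathbb P(\mathcal E_N)=0$, proving (c). ∎

## B CONVERGENCE TO A SINGLE POINT IN THE PLANE

We prove Proposition 3.2. The set $Z=h^{-1}(0)$ is compact and semialgebraic. It has area zero, because it is invariant under an area-contracting flow. By Fact 1, $h$ is smooth outside a finite set. Hence all but finitely many points of $Z$ are *regular*, meaning that $h$ is smooth nearby and $Z$ is locally a smooth arc.

Near a regular point, take coordinates $(s,t)$ with $Z=\{t=0\}$. Then $h=t\widetilde h$ for a smooth field $\widetilde h$. On $Z$, the $t$-component of $\widetilde h$ equals $\operatorname{tr}Dh$, which is positive by Proposition 3.1. So $\widetilde h$ is transverse to $Z$.

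The flow-box theorem gives a smooth function $U$ with $DU\,h=0$ locally and $U(s,0)=s$. Thus $(U,t)$ is a chart. Cover the regular points by countably many such charts, extending each $U$ to have compact support. Almost surely, (6) and the convergence statements after it hold for all of them.

Suppose $\mathcal L\subset Z$ has more than one point. It is connected, so it contains a regular point $z$. Fix an arbitrarily small coordinate box about $z$, and consider a stay of $(y_j)$ in this box that begins at time $k$.

By (6), the oscillation of $U(y_j)$ during the stay tends to zero as $k\to\infty$. The coordinate $t(y_j)$ also tends to zero, since $\operatorname{dist}(y_j,Z)\to0$. Finally, $y_{j+1}-y_j\to0$. An iterate that comes close enough to $z$ at a late enough time therefore never leaves the box. Hence $\mathcal L=\{z\}$, a contradiction. ∎

## C INGREDIENTS OF THE CONSTRUCTION

### C.1 Proof of Proposition 3.3

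Put

$$X(x)=\int_0^1t^{n-2}Y(tx)\,dt,\qquad \Omega_{ij}=X_ix_j-X_jx_i.$$

The field $X$ is divergence-free, so

$$\sum_j\partial_j\Omega_{ij}=x^\top\nabla X_i+(n-1)X_i=\int_0^1\frac{d}{dt}\big(t^{n-1}Y_i(tx)\big)\,dt=Y_i .$$

Define $u_i=\sum_j\partial_j(\chi\Omega_{ij})$, so that $u=\chi Y+\Omega\nabla\chi$. Since $\Omega$ is antisymmetric, $\operatorname{div}u=0$. Since $\nabla\chi$ is parallel to $x$, we also have $x^\top\Omega\nabla\chi=0$. ∎

### C.2 Proof of Proposition 3.4

Suppose a sequence converges in $C^\ell$ on compact sets, and its derivatives of orders $0,\dots,\ell$ are uniformly bounded on $\mathbb R^n$. Then it converges in $\|\cdot\|_*$. Every limit below is of this kind. Let $\mathcal S$ be the closed span of the shears.

Difference quotients in $\delta$ show that $v\,\rho_\delta(a^\top x-s)\in\mathcal S$, where

$$\rho_\delta(t)=-\frac\delta2\,\partial_\delta\psi_\delta(t)=\frac{\delta^2}{2(t^2+\delta^2)^{3/2}} .$$

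These functions form an approximate identity. For fixed $\delta$, the function $\rho_\delta$ and its derivatives are $O(|t|^{-3})$.

For any sinusoid $\varphi$, Riemann sums in $s$ give $v\,(\rho_\delta*\varphi)(a^\top x)\in\mathcal S$. Letting $\delta\to0$ gives $v\,\varphi(a^\top x)\in\mathcal S$.

By Fourier inversion, a smooth, compactly supported, divergence-free field has the form

$$u(x)=\int\big[P(\xi)\cos(\xi^\top x)+Q(\xi)\sin(\xi^\top x)\big]\,d\xi,$$

where $P$ and $Q$ are smooth, rapidly decreasing and orthogonal to $\xi$. Finite Riemann sums that avoid $\xi=0$ lie in $\mathcal S$ and converge to $u$. ∎

### C.3 Proof of Proposition 3.5

Number the rows, and give row $i$ a residual of absolute value $(\tau^2+1)^i$, with signs as in (i). In any sum of the form (ii), the last nonzero term is longer than all earlier terms together. This proves (ii).

It remains to choose the weights. First use only the coordinate rows. Give total weight $q$ to each direction $e_j$, $j\ge2$, and the rest to $e_1$. Within direction $j$, give the fraction $t_j\in[0,1]$ to the row with positive residual.

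The possible matrices $A_B$ form a finite set depending only on $n$ and $\tau$. So all the $F_B$ have a common Lipschitz constant $L_0(n,\tau)$. For $x=(x_1,x')$ and almost every $w$, we bound $x^\top DF_B(w)x$ in three cases.

1. All rows lie along $e_1$. This has probability $1-O(q)$, and the quadratic form equals $x_1^2$.
2. One row lies along $e_j$, for a given $j\geq2$, and the others along $e_1$. This has probability $\tau q+O(q^2)$. The two positive eigenvalues of $A_B$ satisfy $1/\tau\le(\tau-1)/\tau$, so $\theta_{A_B}(g)$ is nondecreasing in $|g_j|$. Hence $\partial_j(F_B)_j\ge1/\tau$. Only coordinates $1$ and $j$ are involved, so the form is at least $x_j^2/\tau-L_0x_1^2-2L_0|x_1x_j|$.
3. The other batches have total probability $O(q^2)$, and the form is at least $-L_0\|x\|^2$.

The average is at least

$$(1-Cq)x_1^2+q\|x'\|^2-Cq|x_1|\,\|x'\|-Cq^2\|x\|^2\ \ge\ \tfrac q2\|x\|^2$$

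for a small $q=q(n,\tau)$. The mean field is therefore $(q/2)$-strongly monotone for every $t\in[0,1]^n$.

If $t_j=1$, the $j$-th component of every $F_B(0)$ is nonnegative, and it is positive for batches containing a row along $e_j$. So the $j$-th component of the mean field at $0$ is positive on the face $t_j=1$. It is likewise negative on the face $t_j=0$.

Now give the carriers a small positive total weight $q'$, scaling the other weights by $1-q'$. The resulting change in the mean field has Lipschitz constant $O(q')$ and value $O(q')$ at the origin, uniformly in $t$. For small $q'$, the field is $(q/4)$-strongly monotone and $(L_0+1)$-Lipschitz, and the strict signs on the faces persist.

The Poincaré–Miranda theorem gives $t\in(0,1)^n$ with $h_0(0)=0$. This proves (iii), with $c=q/4$ and $L=L_0+1$. ∎

## D AN UNSTABLE SOLUTION UNDER GAUSSIAN NOISE

We prove Proposition 3.8. We have

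$$Dh(w^*)=J(A,\Sigma):=\mathbb E[D\Theta_A(\xi)]\,A,\qquad \xi\sim N(0,\Sigma).$$

By bounded convergence, $J$ is continuous on the pairs with $A\succ0$ and $0\ne\Sigma\succeq0$. It does not change when $A$ is multiplied by a positive constant.

### D.1 Reduction to a pair of matrices

It suffices to find a diagonal $A\succ0$ and a rank-two $\Sigma$ for which $J$ has an eigenvalue with negative real part. To see this, normalize $\operatorname{tr}A=1$ and write $\Sigma=\sum_{i=1}^2\sigma_i^2a_ia_i^\top$ with unit vectors $a_i$.

Take the two feature vectors $a_i/(m\sigma_i)$. Add $m-2$ coordinate vectors, in proportions tending to the diagonal of $A$. The matrices of this Gaussian model tend to $(A,\Sigma)$ as $m\to\infty$, so the eigenvalue persists for large $m$.

It also suffices to treat $n=3$. Padding $\xi$ with zeros and $A$ with positive diagonal entries makes $J$ block diagonal, with the same first block.

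### D.2 A negative minor

Let $Z_1,Z_2$ be independent standard normals. For $s,\delta>0$, put

$$u=8+sZ_1/Z_2,\qquad X=Z_2\,(u/\delta,\ 1,\ u-1).$$

The vector $X$ is Gaussian of rank two, supported on the plane $x_3=\delta x_1-x_2$. The variable $u$ has the Cauchy density $\rho(u)=s/(\pi((u-8)^2+s^2))$. Define

$$\vartheta_\varepsilon(x)=\sqrt{\frac{\varepsilon^2x_1^2+x_2^2+x_3^2}{x_1^2+x_2^2+\varepsilon^2x_3^2}},\qquad T^\varepsilon=\mathbb E\big[\vartheta_\varepsilon(X)I+X\nabla\vartheta_\varepsilon(X)^\top\big].$$

The integrand is even and homogeneous of degree zero. At $\varepsilon=0$, both quadratic forms in $\vartheta_0$ are positive definite on the supporting plane. Hence $T^\varepsilon\to T:=T^0$ as $\varepsilon\to0$.

Put $N(u)=\sqrt{1+(u-1)^2}$, $R(u)=\sqrt{u^2+\delta^2}$ and $\Lambda=\log(1/\delta)$. We evaluate the integrand at $X/Z_2$. For fixed $s$, as $\delta\to0$,

$$\begin{aligned}
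T_{11}&=\delta^3\!\int\frac{N\rho}{R^3}\,du=2\delta\,N(0)\rho(0)+o(\delta),\\
T_{22}&=\delta\!\int\Big(\frac{Nu^2}{R^3}+\frac1{NR}\Big)\rho\,du=2\delta\Lambda\Big(N(0)+\frac1{N(0)}\Big)\rho(0)+O(\delta),\\
T_{21}&=-\delta^2\!\int\frac{uN\rho}{R^3}\,du=-2\delta^2\Lambda\,(N\rho)'(0)+O(\delta^2),\\
T_{12}&=\int\frac{u\rho}{NR}\,du+T_{21}\longrightarrow I_s:=\int\frac{\operatorname{sgn}(u)\,\rho}{N}\,du .
\end{aligned}$$

The first estimate holds because $\delta^2/(2R^3)$ is an approximate identity. The next two follow from Taylor expansion at $u=0$, since $\int_{-1}^1R^{-1}du$ and $\int_{-1}^1u^2R^{-3}du$ both equal $2\Lambda+O(1)$. In $T_{21}$, the constant term of $N\rho$ cancels by oddness. The integrals over $|u|>1$ stay bounded. The last limit follows from dominated convergence.

Now $N(0)=\sqrt2$, $N'(0)/N(0)=-\frac12$ and $\rho'(0)/\rho(0)=16/(64+s^2)$. Therefore

$$\lim_{\delta\to0}\frac{T_{11}T_{22}-T_{12}T_{21}}{2\delta^2\Lambda\,\rho(0)}=6\rho(0)+\sqrt2\,I_s\Big(\frac{16}{64+s^2}-\frac12\Big).$$

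As $s\to0$, we have $\rho(0)\to0$ and $I_s\to1/N(8)=1/\sqrt{50}$. The right side tends to $-1/20$. Fix $s$, and then $\delta$, so that $T_{11}T_{22}-T_{12}T_{21}<0$.

### D.3 The unstable eigenvalue

Take $A=\operatorname{diag}(1,\varepsilon,\varepsilon^2)$, $Q=\operatorname{diag}(\varepsilon,1,1)$ and $\xi=QX$. Then $\varepsilon\,\theta_A(Qx)=\vartheta_\varepsilon(x)$. Since $Q$ commutes with $A$,

$$\varepsilon\,Q^{-1}JQ=T^\varepsilon A .$$

The sum of the pairwise products of the eigenvalues of $T^\varepsilon A$ is the sum of its principal $2\times2$ minors. This equals

$$\varepsilon\,(T_{11}T_{22}-T_{12}T_{21})+o(\varepsilon),$$

which is negative for small $\varepsilon$. For a real $3\times3$ matrix whose eigenvalues all have nonnegative real parts, that sum is nonnegative. Hence $J$ has an eigenvalue with negative real part. ∎
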